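# Bayes-optimal weight decay for gradient flow on extensive-rank positive semi-definite matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether gradient flow for positive semi-definite matrix denoising becomes Bayes-optimal when its regularization parameter is allowed to vary in time. In the extensive-rank regime, with signal rank $\phi n$, estimator rank $\psi n$ and signal-to-noise ratio $\lambda$, we show that some schedule attains the least error of all estimators of that rank if and only if $\psi\le\phi<1$ and $\lambda\ge(1-\phi^{1/3})^{-3}$. The optimal schedule is explicit, deterministic and asymptotically unique. It decreases from the edge of the noise bulk to $1/\lambda$. Outside this region every schedule is suboptimal, even one that adapts to the data and to the trajectory. The proof rests on a characterization of the eigenvalue shrinkers that the flow can implement: they are the reciprocals of Laplace transforms of positive measures.

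## I. Introduction

We work with the denoising model of Bodin and Macris [1]. The signal is $Z^*=X^*X^{*T}$, where $X^*\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries. One observes
$$Y=Z^*+\lambda^{-1/2}\xi .$$
We take $\xi$ from the Gaussian orthogonal ensemble, with variance $1/n$ off the diagonal and $2/n$ on it. The estimator is $Z_t=X_tX_t^T$, where $X_t\in\mathbb R^{n\times m}$ follows the gradient flow of $\frac14\|Y-XX^T\|_F^2+\frac\mu2\|X\|_F^2$ from a Gaussian initialization. Its error is
$$\mathcal E_t=\frac1d\|Z^*-Z_t\|_F^2 .$$
Throughout, $n\to\infty$ with $d/n\to\phi>0$ and $m/n\to\psi>0$.

In [1] the weight decay $\mu$ is constant, and the value $\mu=1/\lambda$ is singled out because it matches the prior. At convergence the flow then subtracts $\mu$ from the leading eigenvalues of $Y$, whereas the Bayes estimator transforms them nonlinearly. We ask whether a time-dependent weight decay $\mu(t)$ can close this gap. It is not clear that it can, since one scalar control must steer an extensive number of eigenvalues to their optimal values at the same instant.

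**Summary of main contributions:**

- We determine the nondecreasing shrinkers $h$ that a scheduled flow can apply to the top $m$ eigenvalues of $Y$. They are those for which $1/h$ is the Laplace transform of a positive measure (Result 1).
- When $\phi<1$ and $\lambda\ge\lambda_*=(1-\phi^{1/3})^{-3}$, the spectrum of $Y$ consists of a noise bulk and a signal bulk. We show that the Bayes shrinker on the signal bulk is the reciprocal of the Cauchy transform of a probability measure on the noise bulk. This gives an explicit schedule that attains the least error of all estimators of rank $\min(m,d)$, in a time that does not grow with $n$ (Result 2).
- For $\psi\le\phi$ in this regime, the optimal schedule is asymptotically unique. For all other parameters, no schedule attains the least error of rank-$m$ estimators. A constant weight decay never does, whatever the stopping time and the initialization scale (Result 3).

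Our tools are the explicit solution of the matrix Riccati equation and the cubic equation for the resolvent of $Y$. Only one root of that cubic is a resolvent of $Y$, and the schedule is encoded in one of the other two.

**Brief review of literature:** For constant $\mu$ the Riccati solution is classical [2], [3], and the high-dimensional learning curve was derived in [1]. The same flow arises for quadratic networks of extensive width [4], [5]. Martin, Biroli and Bach [5] obtain convergence rates with constant regularization. They point out that, for such networks, it is open whether gradient methods match the static predictions, which include the Bayes error. We settle a version of this question for denoising.

The optimal shrinker is the rotationally invariant estimator of Bun, Allez, Bouchaud and Potters [6]. Its Bayes optimality is studied in [7]–[9]. We include a short proof for our model because we need a rank-constrained and stable form of it. The value $\lambda_*$ is known as the point where the spectrum splits. Pourkamali, Barbier and Macris [8] found no numerical sign of a transition of the Bayes error there. Our results show that it is a sharp threshold for the flow.

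Learning-rate schedules for non-convex high-dimensional problems are studied in [10], and early stopping is compared with Bayes-optimal ridge regression in [11]. Result 1 is similar in spirit to the log-concavity criteria that decide when convex penalties are optimal in regression [12], [13]. Two of our techniques are borrowed. The test vectors in Lemma 1 are of the kind used for randomized subspace iteration [14]. Reading measures off the sheets of a cubic, as in Lemma 2, is standard for random matrices with an external source [15].

## II. Results

### A. Preliminaries

**Schedules.** Let $X_0\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries, independent of $(X^*,\xi)$. A *schedule* consists of a horizon $T>0$, a scale $\sigma>0$ and an integrable function $\mu:[0,T]\to\mathbb R$. It defines the flow
$$\frac{dX_t}{dt}=\big(Y-\mu(t)I-X_tX_t^T\big)X_t,\qquad X_{t=0}=\sigma X_0, \tag{1}$$
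with output $Z_T$.

An *adaptive* schedule is, for each $n$, a measurable function of $(Y,X_0)$. This covers feedback rules and stopping rules. It also covers learning-rate schedules, which are changes of time.

Set
$$k(s)=\exp\Big(2\int_{T-s}^T\mu\Big),\qquad L(y)=2\int_0^Te^{-2sy}k(s)\,ds,\qquad U(y)=\frac{\sigma e^{Ty}}{\sqrt{k(T)}}. \tag{2}$$
With $V=U(Y)X_0$, the output is
$$Z_T=V\big(I_m+V^TL(Y)V\big)^{-1}V^T. \tag{3}$$
To see this, put $U_t=\sigma\exp(tY-\int_0^t\mu)$. The matrix
$$U_tX_0\Big(I+2\int_0^tX_0^TU_s^2X_0\,ds\Big)^{-1}X_0^TU_t$$
solves $\dot Z=(Y-\mu)Z+Z(Y-\mu)-2Z^2$ with the right initial value, and $2\int_0^TU_s^2\,ds=L(Y)U(Y)^2$. This last identity also shows that $LU^2$ is increasing in $y$. Clearly $U$ is increasing and $L$ is decreasing.

**Spectral densities.** Let $y_1>\dots>y_n$ be the eigenvalues of $Y$. From now on, all matrix entries are taken in the corresponding eigenbasis.

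We use the following consequences of asymptotic freeness and subordination [16]–[18]. Almost surely,
$$\frac1n\sum_i\delta_{y_i}\to\rho_P,\qquad \frac1d\sum_iZ^*_{ii}\,\delta_{y_i}\to\rho_Q$$
weakly, where $\rho_P,\rho_Q$ are compactly supported probability measures. They are the densities of [1] at $\mu=0$. The Cauchy transform $g(z)=\int\rho_P(x)\,dx/(z-x)$ extends continuously from the upper half-plane $\mathbb C^+$ to $\mathbb R$, and solves
$$K(g)=z,\qquad K(w)=\frac1w+\frac w\lambda+\frac\phi{1-w}. \tag{4}$$
The Cauchy transform of $\rho_Q$ is $g/(1-g)$. Since $g\neq1$ by (4), both measures have continuous densities, and $\rho_Q=\rho_P/|1-g|^2$.

For $u>0$, let $\alpha(u)$ be the largest number with $\int_{\alpha(u)}^\infty\rho_P=\min(u,1)$. We write $\alpha=\alpha(\psi)$ and $\bar m=\min(m,n)$. Let $\Pi$ be the projection on the top $\bar m$ eigenvectors of $Y$.

**The Bayes shrinker.** For $x>0$ define
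$$F(x)=K(1+\lambda x)=x+\frac1\lambda+\frac1{1+\lambda x}-\frac{\phi}{\lambda x}. \tag{5}$$
This function tends to $-\infty$ at $0$ and to $+\infty$ at infinity. Let $f(y)>0$ be the largest solution of $F(x)=y$. Then $f$ is strictly increasing and grows at most linearly.

Lemma 2 shows that $f\rho_P=\phi\rho_Q$, so $f$ is the shrinker of [6]. Lemma 3 shows that the least asymptotic error of any estimator of rank at most $m$ is
$$\mathcal R(\psi)=1+\phi-\frac1\phi\int_{\alpha(\psi)}^\infty f^2\rho_P . \tag{6}$$
In particular, $\mathcal R(1)$ is the unrestricted minimum mean-square error.

With $v=\lambda x$ we have $F'(x)=1-\lambda[(1+v)^{-2}-\phi v^{-2}]$. The bracket is negative if $\phi\ge1$. If $\phi<1$, it increases up to $v_*=\phi^{1/3}/(1-\phi^{1/3})$, where it equals $(1-\phi^{1/3})^3$, and then decreases to zero. Hence $F'>0$ on $(0,\infty)$, except in the *split regime*
$$\phi<1,\qquad \lambda\ge\lambda_*=(1-\phi^{1/3})^{-3}.$$
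In that regime $F'$ has two zeros $x_-\le v_*/\lambda\le x_+$, counted with multiplicity. We put
$$E=F(x_+),\qquad E'=F(x_-).$$
Then $E\le E'$, with equality only at $\lambda=\lambda_*$. The noise bulk lies below $E$ and the signal bulk lies above $E'$.

### B. Main results

For a positive measure $\kappa$ on $[0,\infty)$, write $\hat\kappa(y)=\int e^{-2sy}\kappa(ds)$. A nondecreasing function $h:\mathbb R\to(0,\infty)$ is *reachable* if some adaptive schedule gives
$$\frac1n\|Z_T-h(Y)\Pi\|_F^2\to0\quad\text{in probability.}$$

**(Result 1)** *The function $h$ is reachable if and only if there is a positive measure $\kappa$ on $[0,\infty)$ such that*
$$1/h(y)=\hat\kappa(y)\quad\text{for }\rho_P\text{-almost every }y>\alpha. \tag{7}$$
*When (7) holds, deterministic schedules suffice.*

In the split regime define
$$k_*(s)=\lambda\int_{-\infty}^Ee^{2sx}\rho_Q(x)\,dx,\qquad 
\mu_*(s)=\frac{\int_{-\infty}^E x\,e^{2sx}\rho_Q(x)\,dx}{\int_{-\infty}^Ee^{2sx}\rho_Q(x)\,dx}. \tag{8}$$

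**(Result 2)** *In the split regime, $\mu_*$ is strictly increasing from $\mu_*(0)=1/\lambda$ to $\mu_*(\infty)=E$. Run (1) with $\sigma=1$ and*
$$\mu(t)=\mu_*(T-t).$$
*Then, for every $\psi>0$,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\big|\mathbb E\,\mathcal E_T-\mathcal R(\min(\psi,\phi))\big|=0 .$$
*If $\psi=\phi$ and $\lambda>\lambda_*$, the $\limsup$ is at most $C(\phi,\lambda)\,e^{-(E'-E)T/3}$ for $T\ge1$.*

Let $\mathcal E^{\rm opt}=\liminf_n\inf\mathbb E\,\mathcal E_T$, where the infimum is over all adaptive schedules.

**(Result 3)** *We always have $\mathcal E^{\rm opt}\ge\mathcal R(\psi)$, and*
$$\mathcal E^{\rm opt}=\mathcal R(\psi)\iff \psi\le\phi<1\ \text{ and }\ \lambda\ge(1-\phi^{1/3})^{-3}.$$
*In the case of equality, every adaptive schedule with $\mathbb E\,\mathcal E_T\to\mathcal R(\psi)$ satisfies*
$$k(s)\mathbf 1_{s\le T}\,ds\to k_*(s)\,ds\quad\text{vaguely, in probability.} \tag{9}$$
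*In particular $T\to\infty$, and schedules that are constant in time are never optimal. If $\mu\ge0$, then $\int_{T-s}^T\mu\to\int_0^s\mu_*$ in probability for every $s>0$.*

### C. Discussions

**Shape of the schedule:** The optimal weight decay depends only on the remaining time. It stays near the noise edge $E$ for most of the run, and is then lowered according to
$$\mu_*(s)=\frac1\lambda+\frac{2(1-\phi)}\lambda\,s+O(s^2).$$
For example, at $\phi=1/8$ and $\lambda=\lambda_*=8$ it falls from $5/8$ towards $1/8$. The Bayesian value $1/\lambda$ of [1] is thus the correct one at the last instant only. The output is not a stationary point, and the flow has to be stopped at time $T$.

The schedule does not depend on $\psi$. If $m>d$, it switches off the surplus directions and returns the best estimator of rank $d$.

**Gradient descent:** For fixed $T$ and bounded $\|Y\|$ and $\|X_0\|$, the trajectory stays in an operator-norm ball. On this ball the vector field in (1) is bounded and Lipschitz, with constants independent of $n$. Gradient descent with step $\tau$ therefore stays within $O_T(\tau)$ of the flow in operator norm. For $\psi\le\phi$ in the split regime, a number of steps independent of $n$ gives any prescribed excess error with high probability.

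**Size of the effect:** The results concern exact optimality, and the gain over a constant $\mu$ can be small. The converged flow applies $(y-\mu)_+$ to the top eigenvalues, so its excess error is $\frac1\phi\int_\alpha^\infty((y-\mu)_+-f)^2\rho_P$. For $\psi=\phi<1$, $\mu=1/\lambda$ and large $\lambda$, this is $O(\lambda^{-2})$ by (5).

**Low rank limit when $\phi=\psi\to0$:** The threshold $\lambda_*$ tends to the rank-one threshold $1$. In this limit, [1] finds that the upper bulk of $\rho_Q$ has mass $1-1/\lambda$. Lemma 2 shows that this value is exact throughout the split regime. By Cauchy–Schwarz it follows that
$$\mathcal R(\phi)\le1+\phi-(1-1/\lambda)^2 .$$
By Result 3 the unrestricted error $\mathcal R(1)$ is never attained. However, $f\le x_-$ on the noise bulk, so
$$\mathcal R(\phi)-\mathcal R(1)=\int_{-\infty}^Ef\rho_Q\le\frac{\phi^{1/3}}{\lambda^2(1-\phi^{1/3})},$$
which vanishes in the low rank limit.

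## III. Proofs

In the eigenbasis of $Y$, the matrix $X_0$ is still Gaussian and independent of $Y$. Standard Gaussian matrix results [19] and chi-square concentration give the following almost surely.

- **(T1)** The empirical spectral law of $Y$ tends to $\rho_P$. Moreover $\|Y\|,\|X_0\|\le C_0$ for large $n$, where $C_0$ is deterministic.
- **(T2)** For every $\epsilon>0$, the leading $\bar m\times\bar m$ block of $X_0$ has at most $C\epsilon n+o(n)$ singular values below $\epsilon$. This follows from the quarter-circle law.
- **(T3)** The matrix $S=X_0X_0^T$ satisfies $\min_i\sum_{j\ne i}S_{ij}^2\to\psi$.

We call such a sequence $(Y,X_0)$ *typical*. For typical sequences the arguments of Sections III-A and III-B are deterministic, which is why they apply to adaptive schedules. We also use that $\|Y\|$ and $\|Z^*\|$ have moments of every order bounded in $n$.

### A. Tracking the diagonal of $Z_T$

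Write $Z=Z_T$, $L=L(Y)$, $U=U(Y)$ and $L_i=L(y_i)$. By (3),
$$0\preceq L^{1/2}ZL^{1/2}\preceq I,\qquad \sum_iL_iZ_{ii}\le\bar m,\qquad Z\preceq VV^T. \tag{10}$$
For $b<a$ put
$$\theta(a,b)=\frac{1+L(b)U(b)^2}{U(a)^2}=\big(U(b)^{-2}+L(b)\big)e^{-2T(a-b)}. \tag{11}$$
The next lemma says that the initialization is forgotten when $\theta$ is small.

**Lemma 1.** *Consider a typical sequence and any sequence of schedules with $\operatorname{Tr}Z\le C_1n$. Let $b<a$ and $\int_b^\infty\rho_P\le\psi$. Then*
$$\limsup_n\frac1n\sum_{y_i\ge a}(1-L_iZ_{ii})\le C\limsup_n\theta(a,b)^{1/3},$$
*where $C$ depends only on $C_0$, $C_1$ and $\psi$.*

*Proof.* Let $J=\{i:y_i\ge a\}$. Let $G$ consist of the rows of $X_0$ with $y_i>b$; there are at most $\bar m+o(n)$ of them. By (T2) and interlacing, the number $N_\epsilon$ of eigenvalues of $GG^T$ below $\epsilon^2$ is at most $C\epsilon n+o(n)$.

Let $\mathcal W$ be the space of vectors $w$ supported on $J$ such that $U^{-1}w$ is orthogonal to the eigenvectors of these $N_\epsilon$ eigenvalues. Then $\dim\mathcal W\ge|J|-N_\epsilon$. For $w\in\mathcal W$ there is $u\in\mathbb R^m$ with
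$$Gu=U^{-1}w,\qquad |u|\le\frac{|w|}{\epsilon\,U(a)}.$$
The vector $Vu$ agrees with $w$ on all coordinates with $y_i>b$. On the other coordinates $LU^2\le L(b)U(b)^2$. With $A=I+V^TLV$ we therefore have
$$u^TAu\le w^T(L+\delta)w,\qquad \delta=\frac{1+\|X_0\|^2L(b)U(b)^2}{\epsilon^2U(a)^2}.$$

Take $v=(L+\delta)w$. By (3) and Cauchy–Schwarz,
$$v^TZv\ge\frac{(v^TVu)^2}{u^TAu}\ge w^T(L+\delta)w .$$
So the positive semi-definite matrix $(L+\delta)^{1/2}Z(L+\delta)^{1/2}$ dominates the identity, as a quadratic form, on the space $(L+\delta)^{1/2}\mathcal W\subset\mathbb R^J$. Its trace over $J$ is then at least $|J|-N_\epsilon$, that is,
$$\sum_{i\in J}(1-L_iZ_{ii})\le N_\epsilon+\delta\operatorname{Tr}Z .$$
After division by $n$, the right side is at most $C(\epsilon+\theta/\epsilon^2)+o(1)$. Optimizing over $\epsilon$ proves the lemma. ∎

The diagonal controls the whole matrix. Put $\Pi_a=\mathbf 1_{Y\ge a}$. By (10), $\operatorname{Tr}Z^2\le\operatorname{Tr}ZL^{-1}$, and hence
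$$\|Z-L^{-1}\Pi_a\|_F^2\le\sum_{i\in J}L_i^{-2}(1-L_iZ_{ii})+\sum_{i\notin J}L_i^{-2}\,L_iZ_{ii}.$$
In the last sum we may use either $L_iZ_{ii}\le1$ or
$$\sum_{i\notin J}L_iZ_{ii}\le\bar m-|J|+\sum_{i\in J}(1-L_iZ_{ii}).$$
Now fix a schedule independent of $n$ with $1/L(C_0)\le C_1$, and take $a,b$ as in Lemma 1. Almost surely,
$$\limsup_n\frac1n\|Z-L^{-1}\Pi_a\|_F^2\le C\theta(a,b)^{1/3}+\min\Big\{C_1^2\int_\alpha^a\rho_P,\ \int_{-\infty}^a\frac{\rho_P}{L^2}\Big\}. \tag{12}$$

### B. Tracking the schedule: proof of Result 1

**Sufficiency.** Suppose (7) holds. Then $\hat\kappa$ is finite and positive on $(\alpha,\infty)$.

For $j\ge2$, restrict $\kappa$ to $[0,j-1]$ and convolve it with a smooth probability density supported in $(0,1/j)$. Call the resulting density $2\tilde k_j$, and put $k_j(s)=\tilde k_j(s)+e^{-js}$. This function is smooth and positive, with $k_j(0)=1$. It is therefore the function $k$ of the schedule
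$$T=j,\qquad \mu(t)=\frac{k_j'(T-t)}{2k_j(T-t)}.$$
Choose $\sigma$ so that $U(\alpha)=1$.

As $j\to\infty$, $L\to\hat\kappa$ locally uniformly on $(\alpha,\infty)$. By (11), $\theta(a,b)\to0$ whenever $\alpha<b<a$. Apply (12) with the first term of the minimum, let $j\to\infty$, and then let $a\downarrow\alpha$. This shows that the almost sure $\limsup_n$ of $\frac1n\|Z-h(Y)\Pi\|_F^2$ is bounded by a deterministic number tending to zero with $j$. A slowly growing $j=j(n)$ completes the argument.

**Necessity.** Put $D=h(Y)\Pi$ and $\kappa_n=2k(s)\mathbf 1_{s\le T}\,ds$, so that $L=\hat\kappa_n$. We prove the following statement.

> $(\ast)$ Along a typical sequence with $\|Z-D\|_F^2=o(n)$, the measures $\kappa_n$ are vaguely precompact, and every limit point satisfies (7).

This suffices, because convergence in probability gives almost sure convergence along a subsequence.

Fix $b>\alpha$. A positive fraction of the indices $j\le\bar m$ have $y_j\in(\alpha,b)$. For large $n$, one of them satisfies $Z_{jj}\ge c:=h(\alpha)/2$. By (10) and monotonicity,
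$$L(b)\le L_j\le1/c,\qquad U(b)^2\ge U(y_j)^2\ge c/C_0^2. \tag{13}$$
The first bound holds for each $b>\alpha$. It gives vague precompactness. Along a subsequence with $\kappa_n\to\kappa$, it also gives $L\to\hat\kappa$ locally uniformly on $(\alpha,\infty)$.

It remains to prove that, for every $a>\alpha$,
$$\sum_{y_i\ge a}|1-L_ih(y_i)|=o(n), \tag{14}$$
since then $\int_a^\infty|1-\hat\kappa h|\rho_P=0$. Fix $b\in(\alpha,a)$. After passing to a further subsequence, either $T\to\infty$ or $T$ is bounded.

*Case $T\to\infty$.* By (11) and (13), $\theta(a,b)\to0$. Also $\operatorname{Tr}Z=O(n)$, because $Z$ is close to $D$. Lemma 1 shows that the nonnegative numbers $1-L_iZ_{ii}$ with $y_i\ge a$ have sum $o(n)$. These $L_i$ are bounded, so we may replace $Z_{ii}$ by $h(y_i)$. This gives (14).

*Case $T$ bounded.* Formula (3) implies $Z=(I-ZL)VV^T$, and $VV^T=USU$. Multiplying on the right by $U(b)^{-1}U^{-1}$ gives
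$$U(b)^{-1}ZU^{-1}=(I-ZL)\,e^{T(Y-b)}S. \tag{15}$$
We have $L(y)\le e^{2T(b-y)_+}L(b)$ and $U(y)=U(b)e^{T(y-b)}$. So by (13), the matrices $L$, $U(b)^{-1}U^{-1}$, $e^{\pm T(Y-b)}$ and $S$ are bounded in operator norm. Replacing $Z$ by $D$ in (15) therefore costs $o(\sqrt n)$ in Frobenius norm.

After this replacement the left side is diagonal. The off-diagonal entries of the right side must then satisfy
$$\sum_i(1-D_{ii}L_i)^2e^{2T(y_i-b)}\sum_{j\ne i}S_{ij}^2=o(n).$$
By (T3), this implies (14). ∎

### C. Quantities $f$, $\rho_P$, $\rho_Q$

**Lemma 2.**

*(i) For all parameters, $f\rho_P=\phi\rho_Q$.*

*(ii) In the split regime, $\rho_P=0$ on $(E,E')$ and $\int_E^\infty\rho_P=\phi$. Moreover $\nu=\lambda\rho_Q\mathbf 1_{x<E}$ is a probability density, and*
$$\frac1{f(y)}=\int\frac{\nu(x)\,dx}{y-x}\qquad(y\ge E). \tag{16}$$
*It has mean $1/\lambda$ and variance $(1-\phi)/\lambda$, and $E$ is the top of its support.*

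*Proof.* The solutions of $K(w)=z$ are the roots of
$$p_z(w)=\lambda^{-1}w^3-(z+\lambda^{-1})w^2+(z+1-\phi)w-1 .$$
Note that $p_z(1)=-\phi$.

(i) If $\rho_P(y)>0$, the roots of $p_y$ are $g$, $\bar g$ and a single real number $w_3$. Evaluating at $1$ gives $\lambda^{-1}|1-g|^2(1-w_3)=-\phi$. Since $1+\lambda f(y)$ is a real root, it equals $w_3$. Hence $f=\phi/|1-g|^2$, which proves the claim.

(ii) The numerator of $K'$ has degree four. It has a zero in $(-\infty,0)$, a zero in $(0,1)$, and the zeros $1+\lambda x_\pm$. All critical values of $K$ are therefore real.

It follows that for $z\in\mathbb C^+$ the roots of $p_z$ are simple and non-real. They form three analytic functions on $\mathbb C^+$, each staying in one half-plane. Each extends continuously to $\mathbb R$, because the leading coefficient of $p_z$ is constant. We label them by their behaviour at infinity:
$$g\sim1/z,\qquad 1-g_1\sim\phi/z,\qquad g_2\sim\lambda z .$$
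Thus $g_1$ and $g_2$ take values in $\mathbb C^+$.

The function $F$ maps $(0,x_-)$ onto $(-\infty,E')$ and $(x_+,\infty)$ onto $(E,\infty)$, with $F'>0$ on both intervals. Each inverse branch gives a simple real root of $p_y$. The first agrees with $g_1$ near $-\infty$, and the second agrees with $g_2$ near $+\infty$. Since these roots are simple, the agreement persists on the whole interval. Hence
$$g_1\text{ is real on }(-\infty,E'),\qquad g_2=1+\lambda f\text{ on }(E,\infty).$$
On $(E,E')$ all three roots are real, so $\rho_P=0$ there. On $(-\infty,E)$ the roots $g,g_2$ are both real or are complex conjugates. The same holds for $g,g_1$ on $(E,\infty)$.

Now consider
$$W_1=\frac{1-g_1}\phi,\qquad W_2=\frac\lambda{g_2-1}.$$
Both functions map $\mathbb C^+$ to the lower half-plane, are continuous up to $\mathbb R$, and are asymptotic to $1/z$. They are therefore Cauchy transforms of the probability densities $-\operatorname{Im}W_j/\pi$. By the previous paragraph, these densities are
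$$\frac{\rho_P}{\phi}\,\mathbf 1_{x>E}\qquad\text{and}\qquad\frac{\lambda\rho_P}{|1-g|^2}\,\mathbf 1_{x<E}=\nu .$$
On $(E,\infty)$ we have $W_2=1/f$. This gives (16), with the case $y=E$ following by monotone convergence.

By (5), $F(x)=x+1/\lambda+(1-\phi)/(\lambda x)+O(x^{-2})$. Inverting this expansion in (16) gives the mean and the variance of $\nu$. Finally, $f(y)\to x_+$ and $f'(y)\to\infty$ as $y\downarrow E$. So $1/f$ does not extend analytically across $E$, and $E$ belongs to the support of $\nu$. ∎

### D. The optimal schedule: proof of Result 2

By Lemma 2, $k_*(s)=\int e^{2sx}\nu(x)\,dx$ and $k_*(0)=1$. The function $\mu_*=k_*'/(2k_*)$ is the mean of the exponentially tilted density $e^{2sx}\nu/k_*(s)$. Its derivative is twice the variance of that density. So $\mu_*$ increases strictly from the mean of $\nu$ to the top of its support, as claimed. In particular
$$1\le k_*(s)\le e^{2sE}.$$

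For the schedule $\mu(t)=\mu_*(T-t)$ we have $k=k_*$ on $[0,T]$. By (16) and monotone convergence, as $T\to\infty$,
$$L(y)\uparrow2\int_0^\infty e^{-2sy}k_*(s)\,ds=\begin{cases}1/f(y),&y\ge E,\\ +\infty,&y<E.\end{cases} \tag{17}$$
Since $k_*\ge1$, we have $1/L(y)\le1+|y|$ for $T\ge1$. By (10), $\|Z\|\le1+\|Y\|$. For $a>b\ge E$ we have $U(b)\ge1$ and $L(b)\le1/x_+$, so
$$\theta(a,b)\le(1+1/x_+)\,e^{-2T(a-b)}. \tag{18}$$

Put $\alpha_*=\alpha(\min(\psi,\phi))$, which is at least $E'$. Apply (12) with $\alpha_*<b<a$. If $\psi\le\phi$, use the first term of the minimum. If $\psi>\phi$, use the second, which by (17) tends to $\int_{\alpha_*}^af^2\rho_P$ as $T\to\infty$. Letting $T\to\infty$ and then $a\downarrow\alpha_*$, we obtain deterministic numbers $\varepsilon(T)\to0$ such that, almost surely,
$$\limsup_n\frac1n\|Z-f(Y)\Pi_{\alpha_*}\|_F^2\le\varepsilon(T). \tag{19}$$

Next, $\frac1d\operatorname{Tr}Z^{*2}\to1+\phi$. By Lemma 2(i), almost surely,
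$$\frac1d\|Z^*-f(Y)\Pi_{\alpha_*}\|_F^2\to1+\phi-2\int_{\alpha_*}^\infty f\rho_Q+\frac1\phi\int_{\alpha_*}^\infty f^2\rho_P=\mathcal R(\min(\psi,\phi)).$$
The triangle inequality bounds $\limsup_n|\mathcal E_T-\mathcal R(\min(\psi,\phi))|$ by $C\sqrt{\varepsilon(T)}$. The bound $\|Z\|\le1+\|Y\|$ gives uniform integrability, so the same estimate holds for the expectation.

Finally, let $\psi=\phi$ and $\gamma=E'-E>0$. Take $b=E$ and $a=E'$ in (12). The minimum vanishes, and (18) gives $\theta\le Ce^{-2\gamma T}$. For $y\ge E'$ we also have $0\le1/f(y)-L(y)\le e^{-2\gamma T}/\gamma$. So (19) holds with $\varepsilon(T)=Ce^{-2\gamma T/3}$, which gives the stated rate. ∎

### E. The Bayes benchmark and proof of Result 3

**Lemma 3.** *Let $\hat Z$ be a measurable function of $(Y,X_0)$ of rank at most $m$. Then*
$$\liminf_n\frac1d\mathbb E\|Z^*-\hat Z\|_F^2\ge\mathcal R(\psi),$$
*and $f(Y)\Pi$ attains this bound. If the error of $\hat Z$ tends to $\mathcal R(\psi)$ along a subsequence, then $\frac1n\|\hat Z-f(Y)\Pi\|_F^2\to0$ in probability along it.*

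*Proof.* Let $M(Y)=\mathbb E[Z^*\mid Y]$. We first show that
$$\frac1n\mathbb E\|M-f(Y)\|_F^2\to0. \tag{20}$$
Up to a positive constant, $M$ is the gradient of the convex function
$$Y\mapsto\log\mathbb E_{Z^*}\exp\Big(\frac{n\lambda}2\operatorname{Tr}YZ^*-\frac{n\lambda}4\operatorname{Tr}Z^{*2}\Big).$$
This function is invariant under orthogonal conjugation. Invariance under sign changes of eigenvectors shows that $M$ is diagonal. Let $Y'$ be obtained from $Y$ by exchanging the eigenvalues $y_i$ and $y_j$. Monotonicity of the gradient gives
$$0\le\operatorname{Tr}\big[(M(Y)-M(Y'))(Y-Y')\big]=2(M_{ii}-M_{jj})(y_i-y_j).$$
So $M_{ii}$ is nonincreasing in $i$.

For $0<u<v<1$, Lemma 2(i) gives
$$\frac1n\sum_{un<i\le vn}Z^*_{ii}\to\int_u^vf(\alpha(w))\,dw$$
almost surely and in $L^1$. Conditioning on $Y$, the same limit holds in $L^1$ with $M_{ii}$ in place of $Z^*_{ii}$. By monotonicity, $M_{ii}$ at $i=\lceil un\rceil$ lies between its averages over short windows on either side. It therefore tends in probability to $f(\alpha(u))$ for almost every $u$, and so does $f(y_i)$. Jensen's inequality gives $\mathbb E\operatorname{Tr}M^4\le\mathbb E\operatorname{Tr}Z^{*4}=O(n)$. Uniform integrability now yields (20).

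We have the orthogonal decomposition
$$\mathbb E\|Z^*-\hat Z\|_F^2=\mathbb E\|Z^*-M\|_F^2+\mathbb E\|M-\hat Z\|_F^2 .$$
By (20), the first term divided by $d$ tends to $\mathcal R(1)$. In the second term we may replace $M$ by $f(Y)$ whenever that term is $O(n)$.

Let $\hat\Pi$ be a projection of rank $\bar m$ whose range contains that of $\hat Z$, and put $f_i=f(y_i)$. Using $\operatorname{Tr}\hat\Pi=\operatorname{Tr}\Pi$, we get
$$\|f(Y)-\hat Z\|_F^2=\sum_{i>\bar m}f_i^2+\sum_i|f_i^2-f_{\bar m}^2|\,|\Pi_{ii}-\hat\Pi_{ii}|+\|\hat\Pi f(Y)-\hat Z\|_F^2 .$$
The expectation of the first term, divided by $d$, tends to $\mathcal R(\psi)-\mathcal R(1)$. The other two terms are nonnegative and vanish for $\hat Z=f(Y)\Pi$. This proves the lower bound and its attainment.

If the bound is attained, both remaining terms have expectation $o(n)$. Since $f$ is strictly increasing and $\rho_P$ has no atoms, the fraction of indices with $|f_i^2-f_{\bar m}^2|<\epsilon$ vanishes as $n\to\infty$ and then $\epsilon\to0$. Hence
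$$\|\Pi-\hat\Pi\|_F^2=\sum_i|\Pi_{ii}-\hat\Pi_{ii}|=o(n)$$
in probability. Together with $\|\hat\Pi f(Y)-\hat Z\|_F^2=o(n)$, this proves the last claim. ∎

**The threshold.** Lemma 3 gives $\mathcal E^{\rm opt}\ge\mathcal R(\psi)$. Result 2 gives equality when $\psi\le\phi$ in the split regime.

Conversely, suppose that equality holds, and choose adaptive schedules attaining it along a subsequence. By Lemma 3 and $(\ast)$, there is a positive measure $\kappa$ such that $\hat\kappa$ is finite on $(\alpha,\infty)$ and equals $1/f$ on a subset of positive Lebesgue measure. In the split regime, this subset can be taken above $E$.

*Outside the split regime*, $F'>0$ on $(0,\infty)$, so $1/f$ is real-analytic on all of $\mathbb R$. It therefore agrees with $\hat\kappa$ everywhere to the right of the abscissa of convergence of $\hat\kappa$.

We use Landau's theorem [20, Ch. II, Thm. 5b]: if the Laplace transform of a positive measure has a finite abscissa of convergence, then that real point is a singularity. The abscissa must thus be $-\infty$, and $\hat\kappa=1/f$ on $\mathbb R$.

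By (5), $1/f(y)\sim\lambda|y|/\phi$ as $y\to-\infty$. But $\hat\kappa$ is constant if $\kappa$ is concentrated at $0$, and grows at least exponentially otherwise. This is a contradiction.

*In the split regime*, $1/f$ is real-analytic on $(E,\infty)$. So $\hat\kappa=1/f$ on $(\max(\alpha,E),\infty)$. By (17) and uniqueness of Laplace transforms,
$$\kappa=2k_*(s)\,ds. \tag{21}$$
Then $\hat\kappa=\infty$ below $E$, which forces $\alpha\ge E$. Since $\int_E^\infty\rho_P=\phi<1$, this means $\psi\le\phi$.

**Uniqueness.** Suppose $\mathbb E\,\mathcal E_T\to\mathcal R(\psi)$. By Lemma 3, every subsequence has a further subsequence along which the hypothesis of $(\ast)$, with $h=f$, holds almost surely. By (21), the only possible limit point of $\kappa_n$ is $2k_*(s)\,ds$. This proves (9).

Since $k_*>0$, it follows that $T\to\infty$. A constant $\mu$ makes $k$ an exponential function, so its integrals over $[0,1]$, $[1,2]$ and $[2,3]$ form a geometric progression. Those of the strictly log-convex function $k_*$ do not, so (9) fails for constant $\mu$.

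If $\mu\ge0$, then $k$ is nondecreasing on $[0,T]$. Vague convergence to the continuous density $k_*$ then implies $k(s)\to k_*(s)$ for every $s>0$. Taking logarithms gives the last assertion. ∎

## IV. Conclusion

A single scalar schedule can make gradient flow apply the optimal nonlinear shrinkage to an extensive number of eigenvalues. This is possible exactly when the signal bulk has separated from the noise bulk and the estimator rank does not exceed the signal rank. The schedule is then determined by the part of the signal that is lost in the noise bulk.

We have not computed $\mathcal E^{\rm opt}$ outside this region, where we only show that it exceeds $\mathcal R(\psi)$. The proof of Result 1 uses nothing about $Y$ beyond a bounded norm, a limiting spectral density and independence from $X_0$. It can therefore be used to test other priors and noise models. It would be interesting to know for which of them the reciprocal of the Bayes shrinker is a Laplace transform.
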